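\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Truncating the double exponential formula for the matrix exponential:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Tatsuoka, Sogabe, Kemmochi, and Zhang stated a bound on the truncation error of the double exponential (DE) formula for $\rme^A$, where the spectrum of $A$ lies in the open left half plane.
  Under their hypotheses on the change of variables and the truncation points, we estimate this error in a few lines, without a Neumann series.
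  We obtain their bound, with their constants, for every convex change of variables, and we show that both transformations of Ooura and Mori are convex.
  For a general change of variables, the intended bound is false.
  We prove that it holds when its first term is doubled, and that the factor $2$ is the best possible.
\end{abstract}

\section{Introduction}
For $A\in\bbC^{n\times n}$, the matrix exponential
\[
  \rme^A=\sum_{m=0}^\infty \frac{A^m}{m!}
\]
is the basic ingredient of exponential integrators \cite{HO}.
It can be computed, among other ways, by Pad\'e approximation \cite{AH}, by Krylov subspace methods \cite{Saad}, and by quadrature \cite{WT,ST}.
For a recent treatment of error control through the numerical range, see \cite{TMS}.

Tatsuoka, Sogabe, Kemmochi, and Zhang \cite{TSKZ} designed a quadrature method for non-Hermitian matrices with spectrum in the open left half plane.
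They applied the double exponential (DE) formula of Ooura and Mori \cite{OM91,OM99} to
\begin{equation}\label{eq:int}
  \rme^A=\frac{2}{\pi}\int_0^\infty x\sin(x)\,(x^2I+A^2)^{-1}\dd x .
\end{equation}
The outcome is a doubly infinite sum, and their main theoretical result \cite[Prop.~3.1]{TSKZ} bounds the error made by discarding its two tails.\footnote{All statements about \cite{TSKZ} refer to the arXiv text of June 2023. We have not compared it with the journal version.}
The only earlier proof known to us is theirs.
It treats the left tail by a Neumann series, and it drops a factor $2$ in that step.

This note gives a short proof in which the series is replaced by one use of the triangle inequality.
The treatment of the right tail is that of \cite{TSKZ}.
The missing factor is recovered by exchanging the order of a double sum, provided that the change of variables is convex.
Both changes of variables presented in \cite{TSKZ} are convex for every mesh size, so the bound holds for them with the original constants.

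Some restriction is unavoidable, because the bound is false for general changes of variables.
In that generality we prove it with the first term doubled, which is optimal.
Our argument nevertheless loses no valid case: if, for a given change of variables and left truncation point, the bound of \cite{TSKZ} holds for all admissible matrices and right truncation points, then it follows from our estimate.

Section~\ref{sec:de} fixes the notation, and Section~\ref{sec:main} contains the proof.
The examples that show optimality are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} is a summary.
Appendix~\ref{sec:app} checks that the two standard transformations satisfy the hypotheses.

\section{The DE formula and its changes of variables}\label{sec:de}
Fix a mesh size $h>0$.
By a \emph{DE transformation} we mean an increasing $C^1$ bijection $x_h\colon\bbR\to(0,\infty)$ for which $x_h'(t)$ as $t\to-\infty$, and $x_h(t)-\pi t/h$ as $t\to\infty$, are $O(\exp(-c\rme^{c|t|}))$ for some $c>0$.
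We write
\[
  \xi_k=x_h(kh),\qquad w_k=hx_h'(kh),\qquad \delta_k=\xi_k-k\pi
\]
for the abscissas, the weights, and the offsets of the abscissas from the zeros of the sine.
The DE formula replaces $\int_0^\infty g(x)\sin(x)\dd x$ by $\sum_k w_k\,g(\xi_k)\sin\xi_k$.

The transformations of Ooura and Mori have the form
\begin{equation}\label{eq:om}
  x_h(t)=\frac{\pi}{h}\,\frac{t}{1-\rme^{-K(t)}},
\end{equation}
where, in \cite{OM91} and \cite{OM99} respectively,
\begin{equation}\label{eq:K}
  K(t)=6\sinh t
  \qquad\text{and}\qquad
  K(t)=2t+\alpha(1-\rme^{-t})+\beta(\rme^t-1).
\end{equation}
The values of the parameters $\alpha,\beta>0$ play no role here.
Both transformations are convex, see Appendix~\ref{sec:app}.

For any convex DE transformation, the function $x_h(t)-\pi t/h$ is convex and tends to $0$ as $t\to\infty$.
It is therefore nonincreasing and nonnegative, that is,
\begin{equation}\label{eq:auto}
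  x_h'(t)\le \pi/h,\qquad x_h(t)\ge \pi t/h .
\end{equation}

\section{Truncating the DE formula for \texorpdfstring{$\rme^A$}{the matrix exponential}}\label{sec:main}
Applied to \eqref{eq:int}, the DE formula has the terms $T_k$ below, and keeping only those with $l\le k\le r$ causes the truncation error $E$:
\[
  T_k=\frac{2}{\pi}\,w_k\,\xi_k\sin(\xi_k)\,(\xi_k^2I+A^2)^{-1},
  \qquad
  E=\Bigl\|\sum_{k<l}T_k+\sum_{k>r}T_k\Bigr\| .
\]
Here $\|\cdot\|$ denotes an arbitrary vector norm and its subordinate matrix norm.
Put
\[
  W=\sum_{k<l}w_k,
  \qquad
  N_k=\|(A+\rmi\xi_kI)^{-1}\|+\|(A-\rmi\xi_kI)^{-1}\| .
\]
In this notation, the bound of \cite[Prop.~3.1]{TSKZ} reads\footnote{The second term is written there with $\pi k\,u(kh)$ in place of $|\delta_k|$. The printed definition $u(t)=hx_h(t)/\pi-1$ is a misprint: with it, the series diverges to $+\infty$ and the bound is vacuous. The proof there uses $\pi k\,u(kh)=\delta_k$ and tacitly takes this number to be nonnegative. It is nonnegative for convex $x_h$ by \eqref{eq:auto}, and also for the counterexample in Subsection~\ref{sec:counter}.}
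\begin{equation}\label{eq:target}
  E\le \frac{W}{\pi}+2\sum_{k>r}|\delta_k|N_k .
\end{equation}
The sum $W$ is finite.
The last series converges if $A$ has no eigenvalue on the imaginary axis, since $N_k$ is then bounded.

\subsection{Truncation error}
The hypotheses in the first two sentences of the next statement are exactly those of \cite[Prop.~3.1]{TSKZ}.

\begin{proposition}\label{prop:main}
  Let the spectrum of $A\in\bbC^{n\times n}$ be contained in the open left half plane, and let $x_h$ be a DE transformation with $x_h'\le 2\pi/h$.
  Let $l<r$ be integers such that $2\xi_l^2\|A^{-2}\|\le1$.
  Then
  \begin{equation}\label{eq:main}
    E\le L+2\sum_{k>r}|\delta_k|N_k,
    \qquad\text{where}\quad
    L=\frac{2}{\pi}\sum_{k<l}\frac{w_k\,\xi_k\,|\sin\xi_k|}{2\xi_l^2-\xi_k^2}.
  \end{equation}
  One always has $L\le 2W/\pi$.
  If $x_h$ is convex, then $L\le W/\pi$, and so \eqref{eq:target} holds.
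\end{proposition}

\begin{proof}
  For $k<l$ and any vector $v$,
  \[
    \|(\xi_k^2I+A^2)v\|\ \ge\ \|A^2v\|-\xi_k^2\|v\|\ \ge\ (2\xi_l^2-\xi_k^2)\|v\| ,
  \]
  whence $\sum_{k<l}\|T_k\|\le L$.
  For $k>r$, the inequalities $w_k\le2\pi$ and $|\sin\xi_k|\le|\delta_k|$ give
  \begin{equation}\label{eq:right}
    \|T_k\|=\frac{w_k}{\pi}\,|\sin\xi_k|\,
    \bigl\|(A+\rmi\xi_kI)^{-1}-(A-\rmi\xi_kI)^{-1}\bigr\|
    \le 2|\delta_k|N_k .
  \end{equation}
  This proves \eqref{eq:main}.

  Let $S=\sum_{k<l}w_k\xi_k$.
  As $|\sin\xi_k|\le\xi_k\le\xi_l$ for $k<l$, we have $L\le 2S/(\pi\xi_l)\le 2W/\pi$.
  If $x_h$ is convex, then $\xi_j-\xi_{j-1}\le w_j\le\xi_{j+1}-\xi_j$ for all $j$, and telescoping twice yields
  \[
    S\le\sum_{k<l}w_k\sum_{j\le k}w_j
    =\sum_{j<l}w_j\sum_{k=j}^{l-1}w_k
    \le\sum_{j<l}w_j(\xi_l-\xi_j)=\xi_lW-S .
  \]
  Thus $2S\le\xi_lW$, and $L\le W/\pi$.
\end{proof}

The first display of the proof is the textbook estimate for a perturbed invertible matrix.
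The second is the argument of \cite{TSKZ}, and it rests on Ooura and Mori's idea of placing the abscissas near the zeros of the sine; see also \cite[Sect.~5.1]{McLean} for a scalar estimate of this kind.
The third is a discrete form of $\int_0^X x\dd x=X^2/2$.

In \cite{TSKZ}, the term $W/\pi$ is derived from the claim that $\|B(I+B)^{-1}\|\le1/2$, where $B=\xi_k^2A^{-2}$ and $\|B\|\le1/2$.
The Neumann series used there starts at $B^2$, whereas it should start at $B$.
For a scalar $B$ near $-1/2$, the norm is in fact near $1$.
Once corrected, that argument gives only $2W/\pi$.

\subsection{A bound without resolvents}
To select $r$, the authors of \cite{TSKZ} estimate $N_k$ in the 2-norm by the Crouzeix--Palencia theorem \cite{CP}, assuming that
\[
  \mu=\max_{\|v\|_2=1}\Re(v^*Av)<0 .
\]
A standard use of the Cauchy--Schwarz inequality is enough for this step.
For real $x$ and $\|v\|_2=1$,
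\[
  \|(A+\rmi xI)v\|_2\ge|v^*Av+\rmi x|\ge|\mu| ,
\]
and hence $N_k\le2/|\mu|$.
For convex $x_h$, we may also use $w_k\le\pi$ in \eqref{eq:right}, by \eqref{eq:auto}.
Therefore, if $\mu<0$, $x_h$ is convex, and $2\xi_l^2\|A^{-2}\|_2\le1$, then the truncation error in the 2-norm satisfies
\[
  E\le\frac{W}{\pi}+\frac{2}{|\mu|}\sum_{k>r}\delta_k .
\]
The estimates in \cite{TSKZ} give $4(1+\sqrt2)$ in place of the numerator $2$.

\section{Examples}\label{sec:ex}
Nothing in this section is used in the proof above.
We show that \eqref{eq:main} covers every case in which \eqref{eq:target} is valid for all admissible $A$ and $r$, and that \eqref{eq:target} can fail.

\subsection{Scalars near the imaginary axis}
The numbers $L$ and $W$ do not depend on $A$ or $r$.

\begin{proposition}\label{prop:iff}
  Fix $h>0$, an integer $l$, and a DE transformation with $x_h'\le2\pi/h$.
  Then \eqref{eq:target} holds for all $A$ and $r$ allowed in Proposition~\ref{prop:main} if and only if $L\le W/\pi$.
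\end{proposition}

\begin{proof}
  Sufficiency is \eqref{eq:main}.
  Suppose that $L>W/\pi$.
  From $|\sin\xi_k|\le1$ we get $L\le2W/(\pi\xi_l)$.
  Thus $\xi_l<2$, and $\sin\xi_k>0$ for $k<l$.
  Take $n=1$ and $A=\lambda$, where $|\lambda|=\sqrt2\,\xi_l$ and $\Re\lambda<0$.
  For $k<l$ we have $|\xi_k^2+\lambda^2|\ge\xi_l^2$, so dominated convergence gives $\sum_{k<l}T_k\to-L$ as $\lambda\to\rmi\sqrt2\,\xi_l$.
  Fix $\lambda$ with $|\sum_{k<l}T_k|>W/\pi$.
  As $r\to\infty$, the left-hand side of \eqref{eq:target} tends to $|\sum_{k<l}T_k|$ and the right-hand side tends to $W/\pi$.
  Hence \eqref{eq:target} fails for large $r$.
\end{proof}

\subsection{A nonconvex change of variables}\label{sec:counter}
\begin{proposition}\label{prop:counter}
  Let $h>0$ and $1\le C<2$.
  There are a real analytic DE transformation with $x_h(t)\ge\pi t/h$, a scalar $A$, and integers $l<r$ that satisfy the hypotheses of Proposition~\ref{prop:main} and for which
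  \[
    E>\frac{CW}{\pi}+2\sum_{k>r}|\delta_k|N_k .
  \]
\end{proposition}

\begin{proof}
  The proof of Proposition~\ref{prop:iff} applies equally with $CW/\pi$ in place of $W/\pi$, so it suffices to arrange that $L>CW/\pi$.
  We add a small, steep step to the far left of a standard transformation.
  Let $y$ be either of the transformations \eqref{eq:om}--\eqref{eq:K}.
  For $0<\varepsilon<1$ and an integer $l$, set
  \[
    x_h(t)=y(t)+\varepsilon\exp\bigl(1-\rme^{y(t)}-z(t)\bigr),
    \qquad z(t)=\varepsilon^{2(t/h-l)+3}.
  \]
  Then
  \[
    x_h'=y'\,\bigl(1-\varepsilon\exp(1+y-\rme^{y}-z)\bigr)
      +\frac{2\varepsilon\log(1/\varepsilon)}{h}\,z\rme^{-z}\exp(1-\rme^{y}).
  \]
  The first term lies in $(0,\pi/h]$, because $1+y\le\rme^y$, and the second lies in $(0,2/(\rme^2h)]$.
  Moreover, $z$ grows exponentially as $t\to-\infty$, and $x_h\ge y\ge\pi t/h$.
  It follows that $x_h$ is a real analytic DE transformation with $x_h'\le2\pi/h$.

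  Keep $\varepsilon$ fixed, write $z_j=\varepsilon^{3-2j}$ and $a=2\varepsilon\log(1/\varepsilon)$, and let $l\to-\infty$.
  Both $y(lh)$ and $\sum_{k<l}y'(kh)$ tend to $0$, so
  \[
    \xi_l\to\varepsilon\rme^{-\varepsilon^3},\qquad
    \xi_{l-1}\to\varepsilon\rme^{-\varepsilon},\qquad
    w_{l-1}\to a\varepsilon\rme^{-\varepsilon},\qquad
    W\to a\sum_{j\ge1}z_j\rme^{-z_j}.
  \]
  Retaining only the term $k=l-1$ of $L$, we obtain
  \[
    \liminf_{l\to-\infty}\frac{\pi L}{W}
    \ \ge\ 2\cdot
    \frac{\varepsilon\rme^{-\varepsilon}}{\varepsilon\rme^{-\varepsilon}+\sum_{j\ge2}z_j\rme^{-z_j}}
    \cdot
    \frac{\rme^{-\varepsilon}\sin(\varepsilon\rme^{-\varepsilon})}{\varepsilon\,(2\rme^{-2\varepsilon^3}-\rme^{-2\varepsilon})}.
  \]
  Since $z\rme^{-z}\le6/z^2$ for $z>0$, the sum over $j\ge2$ is at most $6\varepsilon^2/(1-\varepsilon^4)$.
  Both fractions on the right therefore tend to $1$ as $\varepsilon\to0$.
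  Choosing $\varepsilon$ small and then $-l$ large gives $L>CW/\pi$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under the hypotheses of \cite[Prop.~3.1]{TSKZ}, each tail of the DE formula for $\rme^A$ is controlled by a single elementary inequality.
For convex changes of variables, including those of Ooura and Mori, one exchange of summation then gives the bound stated there.
For arbitrary DE transformations with $x_h'\le2\pi/h$, the first term of that bound must be doubled.
The discretization error is a separate matter and has not been considered here.

\appendix
\section{Convexity of the change of variables}\label{sec:app}
Both functions in \eqref{eq:K} satisfy the assumptions below: the first has $K'''=K'\ge6$, and the second has $K'''=K'-2>0$.
By \eqref{eq:auto}, the result also verifies for them the condition $x_h'\le2\pi/h$, which is assumed in \cite{TSKZ}.

\begin{proposition}
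  If $K\colon\bbR\to\bbR$ is smooth, $K(0)=0$, $K'\ge2$, and $K'''\le K'$, then the function \eqref{eq:om} is convex on $\bbR$.
\end{proposition}

\begin{proof}
  Let $f=1/(1-\rme^{-K})$ and $p=2\sinh(K/2)/\sqrt{K'}$.
  Differentiation gives $f'=-1/p^2$ for $t\ne0$, and
  \[
    p''=\left(\frac{K'^2}{4}+\frac{3K''^2}{4K'^2}-\frac{K'''}{2K'}\right)p .
  \]
  The factor in parentheses is at least $1/2$, so $p(t)$ and $p''(t)$ both have the sign of $t$.
  Since $p(0)=0$,
  \[
    (tf)''=\frac{2(tp'-p)}{p^3}=\frac{2}{p(t)^3}\int_0^t s\,p''(s)\dd s>0
    \qquad(t\ne0).
  \]
  The function $tf(t)$ extends smoothly to $t=0$ because $K'(0)\ne0$.
  Hence it is convex on $\bbR$.
\end{proof}

The use of $|p|=|f'|^{-1/2}$ is a classical device for maps with negative Schwarzian derivative, see, e.g., \cite{MS}.

\end{document}
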